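\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[]{How Many Sensitivity Parameters Does It Take to Improve on Pe\~{n}a's Bounds?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\citet{Pena2022} bounds the causal effect of a binary exposure on a binary outcome with two sensitivity parameters, the largest and the smallest outcome risk. We determine how many further parameters are needed to guarantee a narrower interval, when the unmeasured confounder has $n\geq4$ levels and the observed risks lie strictly between these extremes. We allow any continuous parameter that describes either the exposure-confounder or the confounder-outcome relationship. The answer is exactly $n-3$ for the first relationship when the second is fully known, $n-2$ for the second when the first is fully known, and $n-2$ in total when each parameter may depend continuously on the earlier ones. In each case, a budget larger by at most two identifies the risk difference. The lower bounds persist for the sharp interval obtained by also bounding Ding and VanderWeele's exposure-confounder ratios. These are worst-case results. For parameters of finite precision, continuous or not, we also construct models in which a number of bits linear in $n$ leaves the interval almost unchanged under nearly every labelling of the levels. This last construction applies to rational inputs and infinitely many $n$.
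\end{abstract}

\section{Introduction}

When the confounders of an exposure and an outcome are not measured, the data do not determine the causal effect. A sensitivity analysis asks the analyst for a few numbers about the confounders and turns them into an interval for the effect. Methods are therefore compared both by what they return and by how much they ask. \citet{DV2016}, hereafter DV, ask for three probability ratios. \citet{Pena2022}, hereafter JP, asks for only two probabilities and obtains arbitrarily sharp bounds. At the other extreme, the bias formulas of \citet{VA2011} return the effect itself, but they ask for parameters at every level of the confounders. One might expect a gradual trade-off in between, with each well chosen parameter guaranteeing a somewhat narrower interval.

In this work, we show that there is no such trade-off among continuous parameters that describe either the exposure-confounder or the confounder-outcome relationship. Let the confounders have $n\geq4$ joint levels, and let JP's parameters lie strictly above and below the observed risks. Then $n-4$ further parameters for the first relationship cannot reduce the worst-case width of JP's interval at all, even if the second relationship is known completely, whereas $n-1$ can reduce it to zero. We find the exact number at which improvement begins for each relationship, and also when the parameters are chosen adaptively. Since $d$ binary confounders have $2^d$ joint levels, the cost of any guaranteed improvement is exponential in the number of confounders.

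Earlier optimality results fix the parameters and find the best interval. This is the case for the extension of JP's bounds to all contrasts \citep{Pena2024}, for the study of DV's parameters by \citet{Sjolander2020,Sjolander2024}, and for the bounds of \citet{Zhang2025}, who constrain both relationships. \citet{Arah2026} bounds the bias when some of the parameters of the bias formulas are missing. We instead optimize over the choice of parameters, and we know of no earlier lower bound of this kind in sensitivity analysis. The tools come from other fields. Counting continuous parameters with the Borsuk-Ulam theorem is an idea from approximation theory \citep{DHM1989}, and our use of it resembles the topological Radon theorem \citep{BB1979}. Treating the two relationships as two parties comes from communication complexity \citep{Yao1979,Abelson1980}, as does the use of forbidden intersection theorems \citep{BCW1998}. What we add are constructions that respect the observed distribution exactly, and methods that meet the resulting lower bounds.

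Section \ref{sec:main} defines the class of methods and gives the thresholds. Section \ref{sec:restricted} extends the lower bounds to confounding of limited strength, and Section \ref{sec:bits} treats parameters of finite precision. Section \ref{sec:real} contains a numerical example, and Section \ref{sec:discussion} discusses the scope of the results. The theorems are stated and proved in Appendix A. The two results that we import are in Appendix B.

\section{Bounds on the Number of Parameters}\label{sec:main}

We work in JP's setting. The exposure $E$ and the outcome $D$ are binary. The unmeasured confounder $U$ takes values in $[n]=\{1,\ldots,n\}$, with $n\geq4$. The counterfactual outcomes $D_e$ satisfy consistency and are independent of $E$ given $U$. Write $\pi=p(E=1)\in(0,1)$ and $p_e=p(D=1|E=e)$ for the observed quantities, and
\[
q_e(u)=p(U=u|E=e),\qquad f_e(u)=p(D=1|E=e,U=u)
\]
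for the unobserved ones. Thus, $q=(q_0,q_1)$ describes how $U$ relates to $E$, and the risk table $f=(f_0,f_1)$ describes how $U$ relates to $D$. JP's parameters $M$ and $m$ are the largest and smallest entries of $f$, or conservative values for them. Throughout, we fix them so that
\begin{equation}\label{eq:interior}
0\leq m<p_e<M\leq1\quad\text{for } e=0,1.
\end{equation}
A model $(q,f)$ is \emph{admissible} if all the entries of $q$ are positive, all the entries of $f$ are in $[m,M]$, and $\ip{q_e}{f_e}=p_e$ for $e=0,1$, where $\ip{\cdot}{\cdot}$ is the inner product in $\mathbb{R}^n$.

Let $x=\ip{q_0}{f_1}$ and $y=\ip{q_1}{f_0}$. Then,
\[
p(D_1=1)=\pi p_1+(1-\pi)x,\qquad p(D_0=1)=(1-\pi)p_0+\pi y.
\]
The \emph{effect} $\theta(x,y)$ is either the ratio or the difference of these two probabilities. In both cases it is continuous on $[m,M]^2$, strictly increasing in $x$ and strictly decreasing in $y$. JP's bounds are
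\[
LB=\theta(m,M),\qquad UB=\theta(M,m).
\]

An \emph{exposure parameter} is a continuous real function of $q$, defined for all strictly positive $q$. An \emph{outcome parameter} is a continuous real function of $f\in[m,M]^{2n}$. For instance, DV's ratios $RR_{EeU}=\max_u q_e(u)/q_{1-e}(u)$, the prevalence of any set of levels, and the total variation distance between $q_0$ and $q_1$ are exposure parameters. The extreme risks within each exposure group are outcome parameters, and so is DV's ratio $RR_{UD}$ when $m>0$.

A \emph{$(k,l)$-method} receives the exact values of $k$ exposure parameters and $l$ outcome parameters. From them it computes an interval, which must contain the effect whenever the model is admissible. An \emph{adaptive method} receives its parameters one at a time. Each is a jointly continuous function of the earlier values and $q$, or of the earlier values and $f$, and the order of the two kinds is fixed in advance. All these functions may be designed with knowledge of $\pi$, $p_0$, $p_1$, $M$, $m$ and $n$. In particular, $M$ and $m$ are not counted. A method \emph{improves} on JP's interval if the supremum of its width over the admissible models is less than $UB-LB$.

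Sharpness alone does not rule out improvement by a few parameters. Suppose that the analyst knew only $V=M-m$. For each feasible $m$, JP's interval for the risk difference has width $V$ and lower end $(1-2\pi)m$ plus a constant. If $\pi\neq1/2$ and several values of $m$ are feasible, then the sharp interval given $V$ is wider than $V$. One more parameter, the smallest risk, always reduces its width to at most $V$.

For JP's interval, the situation is different. Call a method \emph{short} if it is
\begin{itemize}
\item a $(k,l)$-method with $k\leq n-4$ and any $l$, or
\item a $(k,l)$-method with $l\leq n-3$ and any $k$, or
\item an adaptive method with at most $n-3$ parameters.
\end{itemize}
Theorem \ref{the:lower} in Appendix A shows that every short method receives the same input from two admissible models whose effects are arbitrarily close to $LB$ and $UB$. Both models attain $M$ and $m$, so it does not help to know that these values are exact. Theorem \ref{the:upper} shows that none of the three numbers above can be increased.

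A slightly larger budget removes all the uncertainty. With $v=q_0-q_1$, we have $x=p_1+\ip{v}{f_1}$ and $y=p_0-\ip{v}{f_0}$. Hence, the risk difference is
\[
p_1-p_0+\ip{v}{g},\qquad g=(1-\pi)f_1+\pi f_0,
\]
which is the bias formula of \citet{VA2011}. As the entries of $v$ sum to zero, the parameters $v(u)$ and $g(u)-g(n)$ for $u<n$ give an $(n-1,n-1)$-method that returns the risk difference itself. An adaptive method can ask for $v(1),\ldots,v(n-1)$ and then for $\ip{v}{g}$. Table \ref{tab:thresholds} collects these facts.

\begin{table}[t]
\caption{Number of parameters besides $M$ and $m$, for $n\geq4$ levels and under Equation \ref{eq:interior}. In the first two rows, parameters of the other kind are unlimited. The last column refers to the risk difference.}\label{tab:thresholds}
\centering
\small
\begin{tabular}{l|cc}
 & Necessary and sufficient & Sufficient\\
Parameters counted & to improve on JP & to identify the effect\\
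\hline
Exposure & $n-3$ & $n-1$\\
Outcome & $n-2$ & $n-1$\\
Both kinds, adaptive & $n-2$ & $n$
\end{tabular}
\end{table}

The idea of the lower bound is as follows. Choose four disjoint groups of levels. Two of them carry the unexposed and the exposed in a model near $LB$, and the other two do the same in a model near $UB$. The space of such choices is so highly connected that, for one of them, the parameters do not change when the two pairs of groups are exchanged.

JP also discusses a scenario where the confounder shifts the risk in the same direction in both exposure groups. Knowledge of this kind does not remove the exponential cost. By Corollary \ref{cor:monotone}, if $U$ consists of $d\geq4$ binary confounders and the risk is nondecreasing in each, then the lower bounds hold with $\binom{d}{\lfloor d/2\rfloor}$ in place of $n$.

\section{Bounds for Confounding of Limited Strength}\label{sec:restricted}

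In the models that approach $LB$ and $UB$, the confounder almost determines the exposure. One may hope that a few parameters become useful once this is excluded. So, fix numbers $R_0,R_1>1$ and a convex set $K\subseteq[m,M]^2$ with $(p_0,p_1)$ in its interior. Let $\mathcal{C}$ be the class of admissible models such that
\[
RR_{E0U}\leq R_0,\qquad RR_{E1U}\leq R_1,\qquad (f_0(u),f_1(u))\in K\text{ for all }u.
\]
Let $LB_{\mathcal{C}}$ and $UB_{\mathcal{C}}$ be the infimum and supremum of the effect over $\mathcal{C}$. The choice $K=[m,M]^2$ combines JP's parameters with DV's two exposure parameters. A general rectangle gives separate risk ranges for the two exposure groups, which is the type of restriction studied by \citet{Zhang2025}. Other sets $K$ can limit effect modification or, if $p_1>p_0$, state that the exposure lowers the risk at no level.

Theorem \ref{the:restricted} shows that no short method improves on $[LB_{\mathcal{C}},UB_{\mathcal{C}}]$, even if it only has to be valid on $\mathcal{C}$. This holds however close $R_0$ and $R_1$ are to 1, and however small $K$ is. The lower bounds are therefore not caused by near violations of positivity.

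\section{Bounds for Parameters of Finite Precision}\label{sec:bits}

The previous results assume continuity, and the models that they produce depend on the method. Both features can be removed when the parameters are reported with finitely many digits. A \emph{questionnaire} is a sequence of yes/no questions, each about $q$ alone or about $f$ alone. The questions may depend in any way on the earlier answers. At the end, the questionnaire returns an interval that must contain the effect whenever the model is admissible.

A questionnaire can always be tailored to one particular model, so we consider typical labellings of the levels. A \emph{relabelling} of $(q,f)$ applies the same permutation of $[n]$ to $q$ and $f$, and it changes neither the observed distribution nor the effect. A \emph{rematching} applies a permutation to $f$ only. Call a model \emph{$\eta$-mixed} if every value taken by $(q_0(u),q_1(u))$ occurs together with every value taken by $(f_0(u),f_1(u))$ at no fewer than $\eta n$ levels.

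Theorem \ref{the:bits} gives a constant $c>0$, depending only on $\eta$, with the following property for large $n$. Take any admissible model and any questionnaire with at most $cn$ questions. For all but an exponentially small fraction of the relabellings, the interval returned contains the effect of every admissible $\eta$-mixed rematching. For rational $p_0$, $p_1$, $M$ and $m$, and infinitely many $n$, Theorem \ref{the:example} constructs models for which these effects span almost all of JP's interval. The true effect of these models can be placed near any point of that interval.

\section{Real Data Example}\label{sec:real}

\citet{Pena2024} analyzes a study of vitamin D insufficiency and urinary incontinence in which $\pi=0.27$, $p_0=0.38$ and $p_1=0.49$. For illustration, take $m=0.2$ and $M=0.7$. JP's interval for the risk ratio is then $(0.60,1.94)$. Suppose that there are ten binary confounders, so that $n=1024$. Every adaptive method with 1021 further parameters returns, for some model, an interval that covers practically all of $(0.60,1.94)$. If the risk is known to be nondecreasing in each confounder, the same is true with 249 further parameters.

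Suppose instead that the analyst accepts $R_0=R_1=2$, with $K=[m,M]^2$. By the reduction in the proof of Theorem \ref{the:restricted}, the sharp bounds are those for a binary confounder with $q_0=(2/3,1/3)$ and $q_1=(1/3,2/3)$. This gives $0.345\leq x\leq0.595$ and $0.29\leq y\leq0.54$, and so the interval $(0.91,1.59)$. The assumption has narrowed the interval considerably. Once it is made, however, 1021 further parameters again guarantee nothing more.

\section{Discussion}\label{sec:discussion}

JP showed that the bounds $LB$ and $UB$ make full use of $M$ and $m$. We have shown that, under Equation \ref{eq:interior}, they remain optimal in the worst case among methods with almost $n$ further continuous exposure or outcome parameters. This does not mean that such parameters are never informative. At favourable values they can be very informative, as Section \ref{sec:real} shows. Our results say that a short list of parameters always has unfavourable values too, at which it adds practically nothing.

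We have not covered parameters that depend on $q$ and $f$ jointly, such as the outcome partial $R^2$ of \citet{CH2020}. Some restriction of this sort is unavoidable, because the effect itself is a single joint parameter. Continuity in the earlier answers also matters for adaptive methods: without it, logarithmically many continuous measurements of unlimited precision can approximate a vector arbitrarily well \citep{KNU2024}. Finally, we have not determined the size of the best guaranteed improvement at the thresholds, nor the best constant $c$ in Section \ref{sec:bits}.

\section*{Appendix A: Theorems}

We assume $n\geq4$ and Equation \ref{eq:interior} throughout. Let $X_N$ be the space of quadruples $\rho=(\rho_0,\rho_1,\rho_0',\rho_1')$ of probability vectors on $[N]$ with pairwise disjoint supports, and let $\bar\rho=(\rho_0',\rho_1',\rho_0,\rho_1)$. We view $X_n$ as a subset of $X_{n+1}$. The point $n+1$ is auxiliary and is not a level of $U$. Call $\rho\in X_{n+1}$ \emph{proper} if $\rho_0(n+1)=\rho_1(n+1)=0$. Since the supports are disjoint, at least one of $\rho$ and $\bar\rho$ is proper.

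\begin{lemma}\label{lem:swap}
Let $\rho\mapsto q^\rho$ and $\rho\mapsto f^\rho$ be continuous on $X_{n+1}$, with $q^\rho$ strictly positive and $f^\rho\in[m,M]^{2n}$. For every short method, there are proper $\rho$ and $\sigma$ such that $(q^\rho,f^\rho)$ and $(q^\sigma,f^{\bar\sigma})$ have the same parameter values.
\end{lemma}

\begin{proof}
Suppose that the vector $\alpha$ of exposure parameters has at most $n-4$ entries. Lemma \ref{lem:BU} in Appendix B gives $\rho\in X_n$ with $\alpha(q^\rho)=\alpha(q^{\bar\rho})$. Take $\sigma=\bar\rho$. Both quadruples are proper, and the two models have the same risk table.

Suppose that the vector $\beta$ of outcome parameters has at most $n-3$ entries. Lemma \ref{lem:BU} gives $\rho\in X_{n+1}$ with $\beta(f^\rho)=\beta(f^{\bar\rho})$. Exchanging $\rho$ and $\bar\rho$ if necessary, we may assume that $\rho$ is proper. Take $\sigma=\rho$, so that the two models have the same $q$.

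Finally, let $\tau(q,f)$ be the vector of values received by an adaptive method with at most $n-3$ parameters. It is continuous in $(q,f)$. As before, there is a proper $\rho$ with $\tau(q^\rho,f^\rho)=\tau(q^{\bar\rho},f^{\bar\rho})$. The model $(q^\rho,f^{\bar\rho})$ produces this same vector, by induction on its entries: given the same earlier values, it agrees with the first model on a parameter that depends on $q$, and with the second on one that depends on $f$. Take $\sigma=\rho$.
\end{proof}

The next construction is used in Theorems \ref{the:lower} and \ref{the:restricted}. Let $w$ be the uniform distribution on the levels of $U$. For $\rho\in X_{n+1}$, $j\in\{0,1\}$ and $u\in[n]$, let
\[
a_j(u)=\min\{1,\,2\rho_j(u)/\|\rho_j\|_\infty\},
\]
and define $a_j'$ from $\rho_j'$ in the same way. Let $\tilde r_j$ be the probability vector on $[n+1]$ proportional to $\max\{0,2\rho_j-\|\rho_j\|_\infty\}$, and let
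\[
r_j(u)=\tilde r_j(u)+\tilde r_j(n+1)\,w(u),\qquad u\in[n].
\]
All these vectors are continuous in $\rho$, and $r_j$ is a probability vector. The four vectors $a_0,a_1,a_0',a_1'$ have entries in $[0,1]$ and disjoint supports. Replacing $\rho$ by $\bar\rho$ exchanges $a_j$ and $a_j'$. Moreover,
\begin{equation}\label{eq:plateau}
a_j=1\text{ on }\supp r_j\text{ for }j=0,1,\text{ if }\rho\text{ is proper.}
\end{equation}

\begin{theorem}\label{the:lower}
For every short method and every $\delta>0$, there are two admissible models with the same parameter values, one with effect below $LB+\delta$ and the other with effect above $UB-\delta$. In both, the largest risk is $M$ and the smallest is $m$. Hence, no short method improves on JP's interval.
\end{theorem}

\begin{proof}
For a small $\epsilon>0$, let
\[
q_e^\rho=(1-\epsilon)r_e+\epsilon w,\qquad f_e^\rho=p_e+g_e+\lambda_eh_e,
\]
where
\begin{align*}
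g_0&=(M-p_0)a_1+(m-p_0)a_1', & h_e&=a_e+a_e',\\
g_1&=(m-p_1)a_0+(M-p_1)a_0', & \lambda_e&=-\frac{\epsilon\ip{w}{g_e}}{1-\epsilon+\epsilon\ip{w}{h_e}}.
\end{align*}
The vectors $g_e$ and $h_e$ have disjoint supports, $p_e+g_e$ has entries in $[m,M]$, and $|\lambda_e|\leq\epsilon/(1-\epsilon)$. By Equation \ref{eq:interior}, if $\epsilon$ is small enough then $f^\rho\in[m,M]^{2n}$ for all $\rho$. So, Lemma \ref{lem:swap} applies.

Let $\rho$ be proper. By Equation \ref{eq:plateau}, $\ip{r_e}{g_e}=0$ and $\ip{r_e}{h_e}=1$. Therefore,
\[
\ip{q_e^\rho}{f_e^\rho}=p_e+\epsilon\ip{w}{g_e}+\lambda_e\bigl(1-\epsilon+\epsilon\ip{w}{h_e}\bigr)=p_e.
\]
The same calculation gives $\ip{q_e^\rho}{f_e^{\bar\rho}}=p_e$, because the exchange leaves $h_e$ unchanged and $g_e$ still vanishes on $\supp r_e$. Thus, $(q^\rho,f^\rho)$ and $(q^\rho,f^{\bar\rho})$ are admissible. Equation \ref{eq:plateau} also gives
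\begin{align*}
f_1^\rho=m\text{ and }f_1^{\bar\rho}=M&\text{ on }\supp r_0,\\
f_0^\rho=M\text{ and }f_0^{\bar\rho}=m&\text{ on }\supp r_1.
\end{align*}
So, both tables attain $M$ and $m$. Moreover, $(x,y)$ is within $\epsilon$ in each coordinate of $(m,M)$ for $(q^\rho,f^\rho)$, and of $(M,m)$ for $(q^\rho,f^{\bar\rho})$. This holds for every proper $\rho$. Since $\theta$ is continuous, the two models given by Lemma \ref{lem:swap} are as required when $\epsilon$ is small enough.
\end{proof}

\begin{corollary}\label{cor:monotone}
Let $U$ take values in $\{0,1\}^d$ with $d\geq4$, and define short methods with $n'=\binom{d}{\lfloor d/2\rfloor}$ in place of $n$. Then, Theorem \ref{the:lower} holds with two models in which $f_0$ and $f_1$ are nondecreasing in every coordinate of $U$.
\end{corollary}

\begin{proof}
Identify $[n']$ with the levels that have exactly $\lfloor d/2\rfloor$ ones. Repeat the construction with $\rho\in X_{n'+1}$, taking $w$ uniform on all $2^d$ levels and $\tilde r_j$ and $h_e$ zero at the other levels. Put $g_e=m-p_e$ at the levels with fewer ones, and $g_e=M-p_e$ at those with more. No two levels in $[n']$ are comparable, so $f_e^\rho$ is nondecreasing. The proofs of Lemma \ref{lem:swap} and Theorem \ref{the:lower} are otherwise unchanged.
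\end{proof}

\begin{theorem}\label{the:upper}
JP's interval is improved on by (a) an $(n-3,2n)$-method, (b) a $(2n,n-2)$-method, and (c) an adaptive method with $n-2$ parameters.
\end{theorem}

\begin{proof}
A \emph{limit model} satisfies the conditions for admissibility, except that $q$ may have zero entries. Limit models form a compact set. Call a limit model \emph{low} if $(x,y)=(m,M)$, which means that $f_1=m$ on $\supp q_0$ and $f_0=M$ on $\supp q_1$. Call it \emph{high} if the same holds with $M$ and $m$ exchanged.

Each method below returns the smallest valid closed interval, and its parameters extend continuously to limit models. If it did not improve on JP's interval, there would be a sequence of pairs of admissible models with equal parameter values and with effects tending to $LB$ and $UB$. By compactness and the strict monotonicity of $\theta$, a low and a high limit model would then have equal parameter values. It suffices to exclude this. Let $T=[n-3]$, and let $W$ consist of the other three levels.

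(a) Choose $\gamma>0$ with $\gamma(M-m)<\min\{p_0-m,M-p_0\}$. The parameters are the entries of $f$ and
\[
\alpha_u(q)=q_0(u)-\gamma q_1(u),\qquad u\in T.
\]
Suppose that $(q,f)$ is low, $(q',f)$ is high, and $\alpha(q)=\alpha(q')$. Then $q_0$ and $q_0'$ have disjoint supports, so the common value of $\alpha_u$ is not positive. Likewise $q_1$ and $q_1'$ have disjoint supports, so it is not negative. Hence, $q_0=\gamma q_1$ and $q_0'=\gamma q_1'$ on $T$. In particular, $q_0$ and $q_0'$ each give $T$ probability at most $\gamma$.

Since $\ip{q_1}{f_1}=p_1>m$, some $u_1\in\supp q_1$ has $f_1(u_1)>m$. Then $q_0(u_1)=0$, which forces $u_1\in W$. Also, $f_0(u_1)=M$. Similarly, $\ip{q_1'}{f_1}<M$ gives $u_2\in W$ with $q_0'(u_2)=0$ and $f_0(u_2)=m$. These two levels are distinct. Let $u_3$ be the third level of $W$. If $q_0(u_3)=0$, then $q_0(u_2)\geq1-\gamma$ and
\[
p_0=\ip{q_0}{f_0}\leq m+\gamma(M-m).
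\]
Otherwise $q_0'(u_3)=0$, so $q_0'(u_1)\geq1-\gamma$ and
\[
p_0=\ip{q_0'}{f_0}\geq M-\gamma(M-m).
\]
Both contradict the choice of $\gamma$.

(b) Take as parameters the entries of $q$ and
\[
\beta_u(f)=f_0(u)+2f_1(u),\qquad u\in T,
\]
together with one more outcome parameter, defined next. Consider the triples $(q,f,f')$ with $(q,f)$ low, $(q,f')$ high, and $\beta(f)=\beta(f')$. They form a compact set, which is nonempty because $q_0$ and $q_1$ may be point masses at two levels of $W$. Let $S$ and $S'$ be its projections onto $f$ and $f'$. The last parameter is the Euclidean distance from the risk table to $S$. If $S$ and $S'$ are disjoint, then this parameter distinguishes $f$ from $f'$ in every such triple, and we are done.

Take such a triple, and let $\Delta=f'-f$ and $A=\supp q_0$. On $T$ we have $\Delta_0=-2\Delta_1$, and on $A$ we have $\Delta_1=M-m$. Since $|\Delta_0|\leq M-m$, it follows that $A\subseteq W$. On $T\cap\supp q_1$ we have $\Delta_0=m-M$, and so $\Delta_1>0$. But $\ip{q_1}{\Delta_1}=0$, so some $b\in\supp q_1$ has $\Delta_1(b)\leq0$. Therefore $b\in W\setminus A$, with $f_0(b)=M$ and $f_0'(b)=m$.

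Now suppose that a table $f$ belongs to both $S$ and $S'$. By the previous paragraph, there are nonempty sets $A,A'\subseteq W$ and levels $b\in W\setminus A$ and $b'\in W\setminus A'$ such that
\[
f_1=m\text{ on }A,\qquad f_1=M\text{ on }A',\qquad f_0(b)=M,\qquad f_0(b')=m,
\]
and $p_0$ is a weighted average of $f_0$ over each of $A$ and $A'$. The two sets are disjoint. If $|A|=2$, then $A'=\{b\}$ and $p_0=M$. If $|A'|=2$, then $A=\{b'\}$ and $p_0=m$. Otherwise both are singletons on which $f_0=p_0$, so $b$ and $b'$ are both the remaining level of $W$, and $M=m$. Each case contradicts Equation \ref{eq:interior}.

(c) Ask first for the parameters $\alpha(q)$ of part (a). Then ask for the distance from $(\alpha(q),f)$ to the nonempty compact set of values that this pair takes on low limit models. This distance is a continuous function of the earlier values and $f$. It is zero for every low limit model and, by part (a), positive for every high one.
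\end{proof}

\begin{theorem}\label{the:restricted}
Let $\mathcal{C}$ be as in Section \ref{sec:restricted}. For every short method and every $\delta>0$, there are two models in $\mathcal{C}$ with the same parameter values, one with effect below $LB_{\mathcal{C}}+\delta$ and the other with effect above $UB_{\mathcal{C}}-\delta$.
\end{theorem}

\begin{proof}
We first reduce to two levels, by a decomposition known from differential privacy \citep{KOV2015}. Define probability vectors $Q_0$ and $Q_1$ on $\{0,1\}$ by
\[
Q_e(e)=\frac{R_e(R_{1-e}-1)}{R_0R_1-1},\qquad Q_e(1-e)=\frac{R_e-1}{R_0R_1-1}.
\]
They satisfy $Q_e\leq R_eQ_{1-e}$. For $(q,f)\in\mathcal{C}$, the vectors
\[
\nu_j=\frac{R_{1-j}\,q_j-q_{1-j}}{R_{1-j}-1},\qquad j=0,1,
\]
are probability vectors, and $q_e=\sum_jQ_e(j)\nu_j$ by direct substitution. Let $F_e(j)=\ip{\nu_j}{f_e}$. Then $F(j)=(F_0(j),F_1(j))\in K$ by convexity, and $\ip{Q_e}{F_{e'}}=\ip{q_e}{f_{e'}}$ for all $e$ and $e'$. So, the two-level model $(Q,F)$ has the same observed risks and effect as $(q,f)$. Conversely, any $(Q,F)$ with these observed risks and $F(0),F(1)\in K$ yields a member of $\mathcal{C}$ by splitting a level. Note that $Q$ does not depend on $(q,f)$.

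Obtain $F$ and $F'$ in this way from members of $\mathcal{C}$ whose effects are within $\delta/2$ of $LB_{\mathcal{C}}$ and $UB_{\mathcal{C}}$, respectively. For a small $\epsilon>0$, let
\begin{align*}
g_e&=\sum_j\bigl[(F_e(j)-p_e)a_j+(F_e'(j)-p_e)a_j'\bigr],\\
q_e^\rho&=(1-\epsilon^2)\sum_jQ_e(j)r_j+\epsilon^2w,\\
f_e^\rho&=p_e+(1-\epsilon)\bigl(g_e-\epsilon^2\ip{w}{g_e}\bigr).
\end{align*}
Then $q^\rho$ is strictly positive and $q_e^\rho\leq R_eq_{1-e}^\rho$. Next, write
\[
f_e^\rho(u)=(1-\epsilon)\bigl[p_e+g_e(u)\bigr]+\epsilon\bigl[p_e-\epsilon(1-\epsilon)\ip{w}{g_e}\bigr].
\]
Taken over $e=0,1$, the first bracket is a point of $K$ by convexity. So is the second, for all $\rho$, when $\epsilon$ is small enough, because $(p_0,p_1)$ is interior to $K$. Hence $(f_0^\rho(u),f_1^\rho(u))\in K$.

Let $\rho$ be proper. By Equation \ref{eq:plateau},
\[
\ip{q_e^\rho}{g_{e'}}=(1-\epsilon^2)\bigl(\ip{Q_e}{F_{e'}}-p_{e'}\bigr)+\epsilon^2\ip{w}{g_{e'}},
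\]
and therefore
\[
\ip{q_e^\rho}{f_{e'}^\rho}=p_{e'}+(1-\epsilon)(1-\epsilon^2)\bigl(\ip{Q_e}{F_{e'}}-p_{e'}\bigr).
\]
For $e=e'$, this shows that $(q^\rho,f^\rho)\in\mathcal{C}$. For $e\neq e'$, it shows that the effect of this model is the same for all proper $\rho$, and tends to that of $(Q,F)$ as $\epsilon\to0$. The same holds for $(q^\rho,f^{\bar\rho})$ with $F'$ in place of $F$. Lemma \ref{lem:swap} completes the proof.
\end{proof}

\begin{theorem}\label{the:bits}
For every $\eta>0$, there are $c>0$ and $n_0$ such that the following holds for $n\geq n_0$. Fix an admissible model and a questionnaire with at most $cn$ questions. Under a uniformly random relabelling, with probability at least $1-2^{-cn}$, the interval returned contains the effect of every admissible $\eta$-mixed rematching of the model.
\end{theorem}

\begin{proof}
Take $\kappa$ and $n_0$ from Lemma \ref{lem:FR} in Appendix B, and let $c=\kappa/2$. Let $(q,f)$ be the model. Order the distinct values of $(q_0(u),q_1(u))$. Their level sets identify the permuted copies of $q$ with the ordered partitions of $[n]$ that have certain part sizes. Do the same for $f$.

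For a complete sequence $z$ of answers, let $\mathcal{A}_z$ be the set of copies of $q$ that agree with the answers about $q$ in $z$, and define $\mathcal{B}_z$ likewise for $f$. A pair of copies produces $z$ if and only if it lies in $\mathcal{A}_z\times\mathcal{B}_z$. Call $z$ \emph{rare} if $\mathcal{A}_z$ or $\mathcal{B}_z$ contains less than a fraction $2^{-\kappa n}$ of the corresponding copies. Under a random relabelling, each of $q$ and $f$ is uniformly distributed over its copies. So, each rare sequence has probability below $2^{-\kappa n}$. There are at most $2^{cn}$ sequences, and thus a rare one occurs with probability at most $2^{-cn}$.

Suppose that $z$ is not rare, and take any admissible $\eta$-mixed rematching. Let $P_{ij}\geq\eta n$ be the number of its levels with the $i$-th value of $q$ and the $j$-th value of $f$. By Lemma \ref{lem:FR}, some pair in $\mathcal{A}_z\times\mathcal{B}_z$ has these same counts. That pair is a relabelling of the rematching, so it is admissible and has the same effect. As it produces $z$, the interval returned for $z$ contains this effect.
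\end{proof}

\begin{theorem}\label{the:example}
Let $p_0$, $p_1$, $M$ and $m$ be rational, and let $\delta>0$. There are $c>0$ and an integer $n_1$ such that, for every positive multiple $n$ of $n_1$ and every $t\in[LB,UB]$, some admissible model with effect within $\delta$ of $t$ has the following property. Every questionnaire with at most $cn$ questions returns an interval containing $[LB+\delta,UB-\delta]$ for all but a fraction $2^{-cn}$ of its relabellings.
\end{theorem}

\begin{proof}
Choose a rational $\epsilon>0$ small enough that
\[
s_e=\frac{1}{1-\epsilon}\Bigl(\frac{p_e-m}{M-m}-\frac{\epsilon}{2}\Bigr)\in(0,1),\qquad e=0,1.
\]
Let $G\subset(0,1)$ be a finite set of rationals that comes within $\epsilon$ of every point of $[0,1]$. Take disjoint sets $A_0$ and $A_1$ of $n/8$ levels each, and let $q_e=(1-\epsilon)w_e+\epsilon w$, where $w_e$ is uniform on $A_e$.

For $(\xi,\zeta)\in G^2$, build a table with entries in $\{m,M\}$ as follows. Under $w_0$, the events $f_0=M$ and $f_1=M$ are independent, with probabilities $s_0$ and $\xi$. Under $w_1$, they are independent with probabilities $\zeta$ and $s_1$. Each of the four pairs in $\{m,M\}^2$ has now been used fewer than $n/4$ times. Fill the remaining levels so that each is used exactly $n/4$ times. The twelve combinations of a value of $q$ and a value of $f$ occur in positive rational proportions that do not depend on $n$. So, for suitable $n_1$ and $\eta>0$, all these models exist and are $\eta$-mixed whenever $n_1$ divides $n$. They are rematchings of one another.

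The models are admissible, because
\[
\ip{q_e}{f_e}=m+(M-m)\bigl[(1-\epsilon)s_e+\epsilon/2\bigr]=p_e.
\]
The same formula with $\xi$ or $\zeta$ in place of $s_e$ gives $x$ or $y$, respectively. Hence, the pairs $(x,y)$ come within $2\epsilon$ in each coordinate of every point of $[m,M]^2$. By uniform continuity of $\theta$, for small enough $\epsilon$ the effects come within $\delta$ of every point of $[LB,UB]$. Replace $n_1$ by a multiple that exceeds the $n_0$ of Theorem \ref{the:bits}, and apply that theorem to a model whose effect is within $\delta$ of $t$.
\end{proof}

\section*{Appendix B: Results from Topology and Combinatorics}

\begin{lemma}\label{lem:BU}
Let $N\geq4$ and $k\leq N-4$. For every continuous map $\phi:X_N\to\mathbb{R}^k$, there is $\rho\in X_N$ with $\phi(\rho)=\phi(\bar\rho)$.
\end{lemma}

\begin{proof}
The space $X_N$ is the fourfold deleted product of the simplex with $N$ vertices. It is $(N-5)$-connected by \citet[Lemma 1]{BSS1981}; see also \citet[Theorem 3.4]{BZ2017}. A $(j-1)$-connected space with an involution receives an equivariant continuous map from the sphere $S^j$ with the antipodal involution \citep[Section 5.3]{Matousek2003}. So, there is a continuous $\psi:S^{N-4}\to X_N$ with $\psi(-z)=\overline{\psi(z)}$. By the Borsuk-Ulam theorem, $\phi\circ\psi$ takes the same value at some pair $z$ and $-z$. Take $\rho=\psi(z)$.
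\end{proof}

The second result is a weak form of \citet[Theorem 1.15]{FR1987}. See also \citet[Theorem 6.4]{KL2017}.

\begin{lemma}\label{lem:FR}
For every $\eta>0$, there are $\kappa>0$ and $n_0$ such that the following holds for $n\geq n_0$. Let $P$ be a matrix of integers $P_{ij}\geq\eta n$ that sum to $n$. Let $\mathcal{A}$ contain at least a fraction $2^{-\kappa n}$ of the ordered partitions of $[n]$ whose part sizes are the row sums of $P$. Let $\mathcal{B}$ do the same for the column sums. Then, there are $(A_i)\in\mathcal{A}$ and $(B_j)\in\mathcal{B}$ with $|A_i\cap B_j|=P_{ij}$ for all $i$ and $j$.
\end{lemma}

\end{document}
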